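# Exact 1-Norm Support Vector Machines Can Need Linearly Many Kernel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solutions of the 1-norm support vector machine, such as those computed in (Mangasarian, 2006), are valued for using few kernel functions. We show that for Matérn kernels of integer Sobolev order, which in odd dimensions include the Laplace kernel, every solution uses a fixed positive fraction of the $m$ sample points, with probability tending to one. It suffices that each class be the noisy majority on some cube where the input density is bounded above and below. The bound holds simultaneously for all error weights from a constant times $1/m$ to a positive power of $m$. It extends to the approximation of a smooth function from its exact values, under a nondegeneracy condition. For the Gaussian kernel and any fixed error weight, separable random data on two circles force at least a constant times $m/\log m$ kernel functions. For the same kernel and weights, any bounded, compactly supported density on $R^n$ with noisy labels and a nontrivial Bayes rule forces at least a constant times $(\log m/\log\log m)^n$.

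## 1. Introduction

A common reason for preferring a 1-norm support vector machine (SVM) to a 2-norm one is that it is expected to use far fewer kernel functions. Mangasarian (2006) showed how to obtain an exact solution of the 1-norm SVM from one unconstrained minimization, and proposed the same method for approximating a function with a minimal number of kernel functions. The evidence for kernel suppression there is computational, on samples of a few hundred points. We ask how few kernel functions an exact solution can have as the sample size $m$ grows. A lower bound on this number limits every exact algorithm and every rule for choosing among solutions.

For the 2-norm SVM, Steinwart (2003, 2004) proved that noisy labels lead to a number of kernel functions proportional to $m$. In that machine every misclassified point carries a kernel function. This reason does not apply to the 1-norm SVM, where a basic solution has fewer kernel functions than it has points exactly on the margin. Results on related estimators point toward sparsity. Shi et al. (2019) give upper bounds for least squares with an $\ell_q$ penalty, $q<1$. Gaussian mixture likelihoods also select few components (Polyanskiy and Wu, 2020; Han et al., 2026; Jiang, 2026). We know of no published lower bound that grows with $m$ for the 1-norm SVM on random data.

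Our main result is that, for a standard family of kernels, the number is nevertheless proportional to $m$. The expected hinge loss has a kink at its minimizer $\pm1$, so it charges a first-order price for any ripple in the fitted function. The 1-norm charges nothing for splitting a weight into several of the same sign. An exact solution therefore flattens its ripples until it reaches the spacing of the sample. That a 1-norm error term tends to fit data exactly is known from image restoration (Nikolova, 2002; Chan and Esedoḡlu, 2005). Here we need a local and quantitative form of this effect, with noisy labels and random centers.

Section 2 proves a general local lower bound. Section 3 applies it to classification and Section 4 to function approximation. Section 5 gives two lower bounds for the Gaussian kernel, which is the kernel used in the experiments of (Mangasarian, 2006). Section 6 states what is not settled here.

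Our notation is as follows. A prime denotes transposition, $e$ is a vector of ones, $t_+:=\max\{t,0\}$, and $\|\cdot\|$ is the 2-norm. The number of nonzero components of $v$ is $\operatorname{card}(v)$. A cube $Q$ is axis-parallel, with side $r_Q$ and volume $|Q|$, and $\lambda Q$ is its concentric dilation by $\lambda$. The sample consists of independent copies $(x_1,y_1),\dots,(x_m,y_m)$ of a pair $(x,y)\in R^n\times R$. We identify $v\in R^m$ with the measure that has mass $v_j$ at $x_j$, and write $|v|$ and $v^-$ for its variation and its negative part. The dimension, kernel and distribution are fixed, and *with high probability* means with probability tending to one as $m\to\infty$. Positive constants $c,C$ may change from line to line. They do not depend on $m$, the error weight or the solution.

## 2. A Local Lower Bound for Kernel Linear Programs

For an error weight $\nu>0$ we consider the problem:

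$$\min_{(v,\gamma)\in R^{m+1}}\ \nu\sum_{i=1}^m\ell(y_i,g(x_i))+\|v\|_1,\qquad g(x):=\gamma+\sum_{j=1}^m v_jK(x,x_j). \tag{1}$$

For classification, $\ell(y,t)=(1-yt)_+$ and both labels $y=\pm1$ have positive probability. For approximation, $\ell(y,t)=|t-y|$ and $\mathbb E|y|<\infty$. Up to sign changes, these are problems (27) and (32) of (Mangasarian, 2006). By linear programming duality, a solution comes with $u\in R^m$ and $\eta(x):=\sum_i u_iK(x,x_i)$ such that, for all $i$:

$$-u_i\in\nu\,\partial\ell(y_i,g(x_i)),\qquad |\eta(x_i)|\le1,\qquad \eta(x_i)v_i=|v_i|. \tag{2}$$

The subdifferential is taken in the second argument. In particular $|u_i|\le\nu$.

In Sections 2 to 4, $K(x,\tilde x)=G(x-\tilde x)$ is the **Matérn kernel of integer order** $s>n/2$. This means that $G$ has Fourier transform $(1+\|\omega\|^2)^{-s}$. Thus $G$ is bounded and continuous, and:

$$\mathcal LG=\delta_0,\qquad \mathcal L1=1,\qquad\text{where }\mathcal L:=(1-\Delta)^s. \tag{3}$$

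Rescaling $x$ and $\nu$ reduces any other bandwidth and amplitude to this case. For odd $n$, the family consists of the Laplace kernel $\exp(-\|x-\tilde x\|)$ and the Matérn kernels of smoothness $3/2,5/2,\dots$. For even $n$, it consists of those of smoothness $1,2,\dots$.

We call a closed cube $\Omega$ of side at most one a **kink cube** for $f\in C^{2s}(\Omega)$, with constant $\kappa\in(0,1)$, if two conditions hold. First, on $\Omega$ the law of $x$ has a density between $\kappa$ and $1/\kappa$. Second, there are a mark $\tau=\tau(x,y)\in\{1,2\}$ and 1-Lipschitz functions $\psi_1,\psi_2$ vanishing at zero such that, almost surely on $x\in\Omega$ and for all real $t$:

$$\ell(y,f(x)+t)-\ell(y,f(x))\ge\psi_\tau(t),\qquad \mathbb E[\psi_\tau(t)\mid x]\ge\kappa|t|. \tag{4}$$

Two tools are needed. The first is a standard construction, stated with its dependence on the scale.

**Proposition 1 Local Representation** *For $0<t\le1$ there are functions $\Phi_t,\Psi_t$, supported in $\|x\|\le t/2$, with $\mathcal L\Phi_t+\Psi_t=\delta_0$. Their weak derivatives of order $|\alpha|<2s$ and the $\frac12$-Hölder seminorm $[\Phi_t]$ satisfy:*

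$$\sup|\Phi_t|+t^{1/2}[\Phi_t]\le Ct^{2s-n},\qquad |\partial^\alpha\Phi_t(x)|\le C\|x\|^{1/2-n},\qquad |\partial^\alpha\Psi_t|\le Ct^{-n-|\alpha|}.$$

*If $F$ is continuous and $\mathcal LF$ is a measure, then at distance greater than $t/2$ from the boundary of the domain of $F$:*

$$F=\Phi_t*\mathcal LF+\Psi_t*F. \tag{5}$$

**Proof** We use the following kernel estimate (Stein, 1993, Section VI.4). If $|\partial^\beta\sigma(\omega)|\le C_\beta(1+\|\omega\|)^{-1/2-|\beta|}$ for all $\beta$, then the inverse Fourier transform of $\sigma$ is an integrable function, bounded by $C\|x\|^{1/2-n}$ and smooth away from zero. All its bounds depend only on the $C_\beta$ and $n$.

Let $\zeta$ be smooth, even, equal to one near zero and supported in $\|x\|\le1/2$. Let $H_t$ have Fourier transform $(1-\zeta(\omega))(t^2+\|\omega\|^2)^{-s}$. The estimate applies to $\partial^\alpha H_t$ for $|\alpha|<2s$, uniformly in $t$. Since $2s\ge n+1$, the transform is integrable against $1+\|\omega\|^{1/2}$, so $H_t$ is uniformly bounded and $\frac12$-Hölder. Moreover $(t^2-\Delta)^s(\zeta H_t)-\delta_0$ is smooth, with uniformly bounded derivatives of each order. Take $\Phi_t(x):=t^{2s-n}(\zeta H_t)(x/t)$ and $\Psi_t:=\delta_0-\mathcal L\Phi_t$. The bounds follow by scaling. □

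The second tool handles holes and clusters in the sample without losing a logarithm. Partitions of this kind are used in stochastic homogenization (Armstrong and Dario, 2018). Put:

$$h:=m^{-1/n},\qquad \bar h:=4h\log^2m.$$

Fix an integer $M>2/\kappa$. In this section only constants written $C_M$, and the constants in the statement of Proposition 3, may depend on $M$. Cut a cube into $M^n$ congruent *cells*. Call the cube **balanced** if, for each cell $P$ and each mark, the fraction of the sample lying in $P$ with that mark is within $|P|/M$ of its expectation. A balanced cube $Q\subset\Omega$ contains at most $Cm|Q|$ sample points, and at least one in each cell.

**Proposition 2 Balanced Partition** *With high probability a kink cube $\Omega$ has a partition into balanced cubes $Q$ such that:*

*(i) $r_Q\le\bar h$ and $\sum_Q r_Q^{2s}|Q|\le C_Mh^{2s}$;*

*(ii) each point of $\Omega$ lies in at most $C$ of the cubes $3Q$;*

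*(iii) for $R\ge r_Q$, at most $CmR^n$ sample points of $\Omega$ lie within distance $R$ of the center of $Q$.*

**Proof** Consider the dyadic subcubes of $\Omega$. Let $\mathcal B$ consist of all those with side in $(h/2,h]$ and all larger ones that are not balanced. By Bernstein's inequality, a cube of side $r$ is unbalanced with probability at most $C_M\exp(-mr^n/C_M)$. Hence with high probability no member of $\mathcal B$ has side greater than $\bar h/4$.

Let $Y$ be the sum of $r_P^{2s+n}$ over the members $P$ of $\mathcal B$ with side at most $\bar h/4$. Summing the same probability bound over dyadic sides gives $\mathbb EY\le C_Mh^{2s}$. Changing one observation affects at most two cubes of each side, so it changes $Y$ by at most $C\bar h^{2s+n}$. By the Efron–Stein inequality, $Y$ has variance at most $Cm\bar h^{4s+2n}=o(h^{4s})$. Thus $Y\le C_Mh^{2s}$ with high probability.

Using distance in the $\infty$-norm, define on $\Omega$:

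$$\rho(x):=\max_{P\in\mathcal B}\big(r_P-\operatorname{dist}(x,P)/100\big).$$

This function is $\frac1{100}$-Lipschitz, $h/2<\rho\le\bar h/4$, and $\int_\Omega\rho^{2s}\le CY$. Partition $\Omega$ into the maximal dyadic cubes with $r_Q\le4\inf_Q\rho$. This gives (i).

By maximality, the parent of $Q$ contains a point where $\rho<r_Q/2$. Therefore $r_Q>h$, and $r_Q/5\le\rho<r_Q$ on $3Q\cap\Omega$. This gives (ii). It also shows that $Q\notin\mathcal B$, so $Q$ is balanced. Finally, a partition cube meeting the ball in (iii) has side at most $4(r_Q+R/100)\le5R$. These cubes are balanced and have total volume at most $CR^n$, which gives (iii). □

The next proposition is the core of the paper. Its proof uses a local energy inequality and an iteration on shrinking cubes, in the manner of De Giorgi and of energy methods for free boundaries (Antontsev et al., 2002).

**Proposition 3 Local Linear Lower Bound** *Let $K$ be a Matérn kernel of integer order $s>n/2$, let $\Omega$ be a kink cube for $f$, and let $0\le\theta<2s/n-1$. There are $c,\Lambda_0>0$ such that the following holds with high probability. If $\Lambda_0/m\le\nu\le m^\theta$, and $(v,\gamma)$ is a solution of (1) with:*

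$$a\le|\mathcal Lf-\gamma|\le a/\kappa\ \text{ on }\Omega,\quad\text{for some }a\ge\kappa, \tag{6}$$

*then $\operatorname{card}(v)\ge cm$.*

**Proof** The continuous function $\phi:=\mathcal Lf-\gamma$ has constant sign on $\Omega$. We may take it positive, by negating $y,f,v,\gamma,u$ and replacing $\psi_\tau(t)$ by $\psi_\tau(-t)$ if necessary. This does not affect the partition of Proposition 2. Put $\Lambda:=\nu m$, which we take to be at least $2/\kappa^2$, and define:

$$w:=g-f,\qquad z:=\eta-1,\qquad\text{so that}\qquad \mathcal Lw=v-\phi,\qquad\mathcal Lz=u-1.$$

We shall show that $\int_{\Omega/4}|w|\le C_Mah^{2s}$, and that this is impossible with few kernel functions.

With high probability $\sum_i\ell(y_i,0)\le Cm$, and in classification both labels occur. Comparison with $(v,\gamma)=0$ then gives:

$$\sum_i\ell(y_i,g(x_i))\le Cm,\qquad\|v\|_1\le C\Lambda,\qquad|\gamma|\le C(\Lambda+m). \tag{7}$$

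The last bound follows from the first two. The upper limit on $\nu$ gives, for large $m$:

$$(\Lambda+m)\bar h^{2s}\le1. \tag{8}$$

*Step 1: Sums and integrals.* Let $\delta:=M^{-1/2}$. For a partition cube with $3Q\subset\Omega$, and $F=w$ or $z$, set:

$$N_Q(F):=\int_{2Q}|F|+r_Q^{2s}|\mathcal LF|(2Q).$$

Formula (5) with $t=r_Q$ shows that, for every cell $P$ of $Q$:

$$\sup_Q|F|\le CN_Q(F)/|Q|,\qquad \sup_PF-\inf_PF\le C\delta N_Q(F)/|Q|. \tag{9}$$

On each cell, replace $w$ by its value at the center and replace the sample fractions by their expectations. By (9) and balance, the total error is at most $C\delta N_Q(w)$. Hence (4) yields:

$$\frac1m\sum_{x_i\in Q}\psi_{\tau_i}(w(x_i))\ge\kappa^2\int_Q|w|-C\delta N_Q(w). \tag{10}$$

Each cell contains a sample point, and $-2\le z\le0$ there by (2). Hence:

$$\int_Qz_+\le C\delta N_Q(z),\qquad\int_Q|z|\le2|Q|+C\delta N_Q(z). \tag{11}$$

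*Step 2: Initial bounds.* From now on $U\subset V\subset\Omega$ are cubes concentric with $\Omega$, whose *gap* $d:=(r_V-r_U)/2$ is at least $\log^{-5}m$. Thus $d$ is much larger than $\bar h$.

Sum (10) and the second inequality of (11) over the partition cubes meeting $U$. Since $\psi_{\tau_i}(w(x_i))\le\ell(y_i,g(x_i))$, the bounds (7), (8) and Proposition 2(ii) give:

$$\int_U(|w|+|z|)\le C+C\delta\int_V(|w|+|z|).$$

Take $M$ so large that the factor $C\delta$ is at most $1/2$. Apply the inequality $J:=\lceil\log^2m\rceil$ times, with equal gaps, to pass from $\Omega$ to $\Omega/2$. The integral over $\Omega$ is bounded by a fixed power of $m$, because of (7) and $\|u\|_1\le\Lambda$. It follows that $\int_{\Omega/2}(|w|+|z|)\le C$. Define:

$$Z(U):=\frac1\Lambda\int_U|z|,\qquad W(U):=\frac1a\int_U|w|+Z(U)+\frac{v^-(U)}{a\Lambda}.$$

Using (7) and $a\ge\kappa$, we have for some constant $C_0$:

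$$Z(\Omega/2)\le C_0/\Lambda,\qquad W(\Omega/2)\le C_0. \tag{12}$$

*Step 3: The energy inequality.* Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $U$ and supported in the cube halfway between $U$ and $V$, with $|\partial^\alpha\chi|\le Cd^{-|\alpha|}$ for $|\alpha|\le2s$. Sums over $Q$ now run over the partition cubes meeting its support.

Test $\mathcal Lw=v-\phi$ against a cutoff function with values in $[0,1]$ that equals one on $2Q$ and vanishes outside $3Q$. Since $|v|=v+2v^-$, this gives:

$$|v|(2Q)\le Cr_Q^{-2s}\int_{3Q}|w|+Ca|Q|+2v^-(3Q).$$

Proposition 2(iii) gives $|\mathcal Lz|(2Q)\le C\Lambda|Q|$, and (8) gives $r_Q^{2s}\le1/\Lambda$. By Proposition 2(i) and (ii), therefore:

$$\sum_Q\Big(\frac{N_Q(w)}a+\frac{N_Q(z)}\Lambda\Big)\le C\big(W(V)+C_Mh^{2s}\big). \tag{13}$$

Because $\mathcal L$ is symmetric:

$$\int\chi z\,d(\mathcal Lw)-\int\chi w\,d(\mathcal Lz)=\int w\,\big(\mathcal L(\chi z)-\chi\mathcal Lz\big). \tag{14}$$

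The last bracket involves only derivatives of $z$ of order less than $2s$, and these are locally integrable by (5). As $w$ and $z$ are continuous, mollifying $z$ justifies the identity. By (2), $z(x_j)v_j=|v_j|-v_j$, so the left side of (14) equals:

$$2\int\chi\,dv^-\;-\;\int\chi\phi z\;-\;\sum_i\chi(x_i)u_iw(x_i)\;+\;\int\chi w.$$

We bound these four terms from below.

- The first is at least $2v^-(U)$.
- Since $-z=|z|-2z_+$, the second is at least $a\int_U|z|-Ca\delta\sum_QN_Q(z)$, by (6) and (11).
- For the third, (2), convexity and (4) give $-u_iw(x_i)\ge\nu\psi_{\tau_i}(w(x_i))$. Replacing $\chi$ by its supremum on each $Q$ costs at most $C\Lambda(\bar h/d)N_Q(w)$ by (9), and $\bar h/d\le\delta$ for large $m$. By (10), the term is at least $\kappa^2\Lambda\int\chi|w|-C\Lambda\delta\sum_QN_Q(w)$.
- The fourth is at least $-\int\chi|w|\ge-\frac12\kappa^2\Lambda\int\chi|w|$.

To bound the right side of (14), differentiate (5) for $z$, with $\bar h\le t\le d/4$ and $|\alpha|<2s$. If $x_Q$ is the center of $Q$, the average of $\|x-\xi\|^{1/2-n}$ over $x\in Q$ is at most $C(r_Q+\|x_Q-\xi\|)^{1/2-n}$. By Proposition 2(iii), the part of $\Omega$ within distance $R\ge r_Q$ of $x_Q$ has $|\mathcal Lz|$-mass at most $C\Lambda R^n$. Summing over dyadic values of $R$ up to $Ct$ gives:

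$$\frac1{|Q|}\int_Q|\partial^\alpha z|\le C\Lambda\big(t^{1/2}+t^{-n-2s}Z(V)\big).$$

By (9), the right side of (14) is at most this bound multiplied by $Cd^{-2s}\sum_QN_Q(w)$. Divide (14) by $a\Lambda$ and use (13). For a constant $C_1\ge1$ independent of $M$, $d$ and $t$, we obtain:

$$W(U)\le C_1\Big(\delta+d^{-2s}\big(t^{1/2}+t^{-n-2s}Z(V)\big)\Big)\big(W(V)+C_Mh^{2s}\big). \tag{15}$$

*Step 4: Iteration.* Fix $M$ large enough for Step 2 and for $C_1\delta\le1/8$. Take $t:=(d^{2s}/(16C_1))^2$, which lies in $[\bar h,d/4]$ for large $m$. With $q:=2s+4s(n+2s)$ and a suitable $c_1>0$, inequality (15) shows that:

$$Z(V)\le c_1d^q\quad\Longrightarrow\quad W(U)\le\tfrac14\big(W(V)+C_Mh^{2s}\big). \tag{16}$$

Let $U_0:=\Omega/2$, and let $U_{j+1}\subset U_j$ have gap $d_j:=r_\Omega/(16(j+1)^2)$. All these cubes contain $\Omega/4$, and $d_j\ge\log^{-5}m$ for $j\le J$ and large $m$. With $C_M$ as in (16), we claim that:

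$$W(U_j)\le C_02^{-j}+C_Mh^{2s},\qquad 0\le j\le J. \tag{17}$$

Choose $j_0$ so that $C_02^{-j}\le c_1d_j^q/2$ for all $j\ge j_0$. Then choose $\Lambda_0\ge2/\kappa^2$ so that $C_0/\Lambda_0\le c_1d_{j_0}^q$. For large $m$ we also have $C_Mh^{2s}\le c_1d_J^q/2$.

The claim holds for $j=0$ by (12). If it holds for some $j<J$, then $Z(U_j)\le c_1d_j^q$. This follows from (12) when $j<j_0$, and from $Z\le W$ and (17) otherwise. Now (16) gives the claim for $j+1$. Since $2^{-J}=o(h^{2s})$, we conclude that:

$$\int_{\Omega/4}|w|\le C_Mah^{2s}. \tag{18}$$

*Step 5: Counting.* We finish with an empty-region argument of the kind used for surface splines (Johnson, 1998). Let $k:=\operatorname{card}(v)$ and $N:=\lceil(2k+1)^{1/n}\rceil$. Cut $\Omega/4$ into $N^n$ congruent cubes. At least half of them have no center of nonzero weight in their interior. On such a cube $P$ we have $\mathcal Lw=-\phi$. A rescaled nonnegative bump function $\zeta_P$ supported inside $P$ gives:

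$$ca|P|\le\int\phi\,\zeta_P=-\int w\,\mathcal L\zeta_P\le CN^{2s}\int_P|w|.$$

Summing gives $\int_{\Omega/4}|w|\ge caN^{-2s}$. Comparison with (18) shows that $N\ge1/(C_Mh)$. Since $M$ is fixed, $k$ is at least a positive constant times $m$. □

## 3. Kernel Functions in 1-Norm SVM Classification

In classification, a kink cube arises wherever one label is more likely than the other without being certain. The offset $\gamma$ can reproduce one of the values $\pm1$ for free, but it cannot reproduce both.

**Proposition 4 Linear Lower Bound for the 1-Norm SVM** *Let $K$ be a Matérn kernel of integer order $s>n/2$ and let $0\le\theta<2s/n-1$. Suppose there are cubes $\Omega_+$ and $\Omega_-$ on which $x$ has a density bounded between positive constants, and that for some $\kappa>0$:*

$$\tfrac12+\kappa\le\mathbb P(y=\pm1\mid x)\le1-\kappa\qquad\text{on }\Omega_\pm.$$

*Then there are $c,\Lambda_0>0$ such that, with high probability, for every $\nu\in[\Lambda_0/m,m^\theta]$, every solution of the classification problem (1) has $\operatorname{card}(v)\ge cm$.*

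**Proof** Shrink the cubes and $\kappa$ if necessary. On $\Omega_+$ take $f=1$, and use the label as the mark. Put $\psi(t)=(-t)_+$ for $y=1$ and $\psi(t)=t$ for $y=-1$. The first inequality in (4) is an equality for $y=1$, and reads $(2+t)_+-2\ge t$ for $y=-1$. With $p:=\mathbb P(y=1\mid x)$, the conditional expectation in (4) is:

$$(2p-1)(-t)_++(1-p)t_+\ge\kappa|t|.$$

So $\Omega_+$ is a kink cube for $f=1$, and by symmetry $\Omega_-$ is one for $f=-1$. The corresponding functions $\mathcal Lf-\gamma$ are the constants $1-\gamma$ and $-1-\gamma$. At least one has absolute value one or more, and so satisfies (6). Apply Proposition 3 to both cubes. □

The hypothesis holds, for example, for two normal classes with a common nonsingular covariance and different means. Nothing is assumed outside the two cubes.

Because the conclusion is simultaneous in $\nu$, it covers a weight tuned on the data from any fixed finite set, such as the set $\{2^{-12},\dots,2^{12}\}$ of (Mangasarian, 2006). The lower end of the range is sharp up to a constant. Indeed, if $\nu mG(0)<1$, then $|\eta|<1$ everywhere and (2) forces $v=0$.

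## 4. Kernel Functions in 1-Norm Approximation

For approximation the loss itself has a kink at each function value, so no noise is needed. A minority of corrupted values is also allowed.

**Proposition 5 Linear Lower Bound for 1-Norm Approximation** *Let $K$ and $\theta$ be as in Proposition 4, and let $\mathbb E|y|<\infty$. Suppose that on some cube $x$ has a density bounded between positive constants, $f$ is of class $C^{2s}$, $\mathcal Lf$ is not constant, and $\mathbb P(y=f(x)\mid x)\ge\frac12+\kappa$ for some $\kappa>0$. Then there are $c,\Lambda_0>0$ such that, with high probability, for every $\nu\in[\Lambda_0/m,m^\theta]$, every solution of the approximation problem (1) has $\operatorname{card}(v)\ge cm$.*

**Proof** Put $\psi(t)=|t|$ when $y=f(x)$ and $\psi(t)=-|t|$ otherwise. Then (4) holds by the triangle inequality. Choose two small subcubes on which the ranges of $\mathcal Lf$ are disjoint compact intervals, at distance $2b>0$. Every $\gamma$ is at some distance $a\ge b$ from one of these intervals. On the corresponding subcube:

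$$a\le|\mathcal Lf-\gamma|\le a+C\le(1+C/b)a.$$

After decreasing $\kappa$, both subcubes are kink cubes and one of them satisfies (6). Apply Proposition 3 to both. □

Every nonconstant polynomial qualifies, since $\mathcal L$ preserves its terms of highest degree. The condition on $\mathcal Lf$ cannot simply be dropped, because a constant function is fitted with $v=0$.

## 5. Gaussian and Other Analytic Kernels

The Gaussian kernel satisfies no equation of the form (3), so it needs other arguments. We begin with an example in which the labels have no noise and the count is still nearly linear. The proof combines positive quadrature, as in (Mhaskar et al., 2001), with the rank of a trigonometric moment matrix, a device used for Gaussian mixtures by Ma et al. (2024).

**Proposition 6 Two Circles** *Let $K(x,\tilde x)=\exp(-\mu\|x-\tilde x\|^2)$ on $R^2$, with $\mu>0$. Let the classes $y=1$ and $y=-1$ be uniformly distributed on concentric circles of radii $0<r_+<r_-$. There are $c,C>0$ such that, with high probability, for every $\nu\ge C(\log m)/m$, every solution of the classification problem (1) has $\operatorname{card}(v)\ge cm/\log m$.*

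**Proof** With high probability, consecutive sample angles $\alpha_i$ on each circle differ by at most $\sigma:=C(\log m)/m$. Put $D:=\lfloor1/(6\sigma)\rfloor$. Normalize length on each circle to one, and let $p_i$ be the length of the arc $I_i$ from $\alpha_i$ to the next sample angle. For a real trigonometric polynomial $T$ of degree at most $2D$, Bernstein's inequality gives, on either circle:

$$\sum_i\int_{I_i}|T-T(\alpha_i)|\le2D\sigma\int|T|\le\tfrac13\int|T|.$$

Hence $|\int T-\sum_ip_iT(\alpha_i)|\le\frac12\sum_ip_i|T(\alpha_i)|$. By the Hahn–Banach theorem there are weights $q_i\in[p_i/2,3p_i/2]$ that integrate every such $T$ exactly. They sum to one on each circle.

Between circles of radii $r$ and $\tilde r$, the kernel is a constant multiple of $\exp(2\mu r\tilde r\cos(\alpha-\tilde\alpha))$. The exponential series shows that it is within $\varepsilon:=C^D/D!$ of a trigonometric polynomial of degree $D$. It also shows that the Fourier coefficients of the kernel on the inner circle satisfy $\lambda_l\ge c^l/l!$ for $l\ge1$.

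Let $k_{++},k_{+-},k_{--}$ be the means of $K$ over the indicated pairs of circles. We have $k_{++}>k_{--}$ because $r_+<r_-$, and $k_{++}+k_{--}>2k_{+-}$ because the Gaussian has a positive Fourier transform. Thus:

$$A:=k_{++}-k_{+-}>|k_{+-}-k_{--}|.$$

The weights $2q_i/A$ on the inner circle, with a suitable offset, give a function equal to $y_i+O(\varepsilon)$ at every $x_i$. Multiplying it by $1+O(\varepsilon)$ removes all loss. So the optimal value is at most $2/A+O(\varepsilon)$, and every solution has $\|v\|_1\le C$.

Now put $\eta^0:=\sum_i(y_iq_i/A)K(\cdot,x_i)$. Up to $O(\varepsilon)$, this equals one on the inner circle and a constant of absolute value less than one on the outer circle. Our assumption on $\nu$ gives $\nu\ge2q_i/A$, so $\nu t_+\ge(q_i/A)(t+|t|)$. Apply this to $t=1-y_ig(x_i)$ and use $\sum_iy_iq_i=0$. The objective of (1) is then at least:

$$\frac2A+\frac1A\sum_iq_i|g(x_i)-y_i|+\sum_j\big(|v_j|-v_j\eta^0(x_j)\big). \tag{19}$$

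For a solution, let $\bar v$ be the positive part of $v$ on the inner circle. Comparing (19) with the upper bound gives:

$$\sum_iq_i|g(x_i)-y_i|=O(\varepsilon),\qquad\|v-\bar v\|_1=O(\varepsilon). \tag{20}$$

Define $\hat v_l:=\sum_j\bar v_j\exp(-\mathrm il\alpha_j)$. Since $\sum_jv_j\eta^0(x_j)=\sum_iy_iq_ig(x_i)/A$, (20) gives $\hat v_0=2/A+O(\varepsilon)$. For $1\le l\le D/2$, apply the inner quadrature to $(g-1)\exp(-\mathrm il\alpha)$. By (20), the result is both $O(\varepsilon)$ and $\lambda_l\hat v_l+O(\varepsilon)$. Therefore:

$$|\hat v_l|\le C^D\lfloor D/2\rfloor!/D!=o(1/D).$$

The matrix $[\hat v_{l-j}]_{0\le l,j\le D/2}$ is thus strictly diagonally dominant, and has rank greater than $D/2$. It is also a sum of $\operatorname{card}(\bar v)$ matrices of rank one. □

In this example it is exactness that makes the count large. Fix a degree $D_0\le D$. By Carathéodory's theorem, at most $2D_0+1$ inner sample points carry a nonnegative quadrature exact to degree $D_0$. For sufficiently large $D_0$, the construction above then gives a classifier with zero loss. By (19), its objective is within $O(C^{D_0}/D_0!)+O(\varepsilon)$ of the optimum. So a bounded number of kernel functions separates the data, and $O(\log m/\log\log m)$ of them solve (1) to within any fixed negative power of $m$.

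The last proposition applies to general noisy distributions. It combines sample compression (Floyd and Warmuth, 1995) with a Fourier bound on concentration in the style of Esseen and Halász (1977).

**Proposition 7 Analytic Kernels** *Let $K(x,\tilde x)=\int\cos(\omega'(x-\tilde x))p(\omega)\,d\omega$ be real analytic, where $p\ge0$ is integrable and bounded below by a positive constant near zero. Let $x$ have a bounded density with bounded support. Suppose the Bayes risk is positive and smaller than the risk of either constant rule. For each $\theta>0$ there is $c>0$ such that, with high probability, for every $\nu\ge m^{\theta-1/2}$, every solution of the classification problem (1) has:*

$$\operatorname{card}(v)\ge c\,(\log m/\log\log m)^n.$$

**Proof** We may assume that $\theta\le1/4$ and that $x\in[0,1)^n$.

*Step 1: No constant is optimal.* The kernel functions centered in the support of $x$ span a dense subspace of $L^1(\mathbb P_x)$. Indeed, if a bounded $\varphi$ annihilates them, then $\int|\widehat{\varphi\mathbb P_x}|^2p=0$. The entire function $\widehat{\varphi\mathbb P_x}$ then vanishes near zero, so $\varphi=0$.

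The expected hinge loss of the Bayes rule is twice the Bayes risk, while that of the best constant is $2\min\{\mathbb P(y=1),\mathbb P(y=-1)\}$. Hence a fixed finite expansion has smaller expected loss than the best constant. Move its centers to nearby sample points. Since $\nu m\ge\sqrt m$, the law of large numbers shows that, with high probability, it beats every constant in (1) for all the weights considered.

*Step 2: Compression.* Suppose a solution has at most $k$ nonzero weights, where $k\le(\log m)^n$. The solutions supported within its support form a compact convex set. Take an extreme point, with support $T$, and let $S_0:=\{i:g(x_i)=y_i\}$. Write $K_{S_0T}$ for the corresponding submatrix of $[K(x_i,x_j)]$. Then $[K_{S_0T}\ \ e]$ has full column rank. Otherwise the objective would be locally affine, and hence locally constant, along a null vector, contradicting extremality.

Thus $g$ is the unique interpolant with centers $T$ on some set $S$ of $|T|+1$ observations. By Step 1 it is not constant. There are at most $(m+1)^{2k+1}$ possible pairs $(S,T)$.

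Fix a pair, put $I:=S\cup T$, and suppose its interpolant $g$ is well defined and not constant. It is analytic and depends only on the observations in $I$. So almost surely $g(x_i)\ne\pm1$ for all $i\notin I$. For these $i$, put $\xi_i:=y_i$ if $y_ig(x_i)<1$, and $\xi_i:=0$ otherwise. If $g$ is optimal for any admissible $\nu$, then (2) gives $u_i=\nu\xi_i$ and:

$$\Big|\sum_{i\notin I}\xi_iK(x_j,x_i)\Big|\le\frac1\nu+C|I|\le2m^{1/2-\theta}\qquad\text{for all }j. \tag{21}$$

Condition on all inputs and on the labels in $I$. The $\xi_i$ are then independent, and the two possible values of each differ by one or two.

*Step 3: Independent directions.* Since the Bayes risk is positive, for some $\kappa>0$ the set $X:=\{x:\kappa\le\mathbb P(y=1\mid x)\le1-\kappa\}$ has probability at least $\kappa$. For a small $\beta\in(0,1)$ put:

$$d:=\Big\lfloor\frac{\beta\log m}{\log\log m}\Big\rfloor,\qquad\Gamma:=\Big\{0,\frac1d,\dots,\frac{d-1}d\Big\}^n,\qquad\sigma:=\frac1{d\lceil m^{\theta/(2n)}\rceil}.$$

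The unit cube is tiled by $(d\sigma)^{-n}$ translates of $\Gamma+[0,\sigma)^n$. One of them meets $X$ in probability at least $\kappa d^n\sigma^n$. As the density is bounded, $N\ge cd^n$ of its $d^n$ small cubes each meet $X$ in probability at least $\kappa\sigma^n/2$. With high probability, each of these contains at least $2J$ sample points of $X$, where $J:=\lceil m^{1-\theta}\rceil$. Whatever $I$ is, at least $J$ of them are outside $I$.

Let $z_1,\dots,z_N$ be the lower corners of these cubes and $H:=[K(z_a,z_b)]$. For real $\lambda$:

$$\lambda'H\lambda=\int|F(\omega)|^2p(\omega)\,d\omega,\qquad F(\omega):=\sum_a\lambda_a\exp(\mathrm i\omega'z_a).$$

Up to a factor of modulus one, $F$ is a polynomial of degree less than $d$ in each variable $\exp(\mathrm i\omega_l/d)$. Choose $\omega_0\in(0,1]$ with $p\ge c$ on $[0,\omega_0]^n$. For $\omega\in[0,\omega_0/d)^n$, the points $\omega+\omega_0\Gamma$ give a tensor grid in those variables with separation at least $c/d^2$. Lagrange interpolation gives:

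$$\|\lambda\|^2\le d^{Cd}\sum_{\tilde\omega\in\omega+\omega_0\Gamma}|F(\tilde\omega)|^2,$$

with $C$ independent of $\beta$. Integrating over $\omega$ yields $\|H^{-1}\|\le d^{Cd}$. Fix $\beta$ so small that this is at most $m^{\theta/(8n)}$.

Choose a sample point $x_{j_a}$ in the $a$-th cube, using the inputs only, and put $b_i:=H^{-1}(K(x_{j_a},x_i))_{a=1}^N$. If $x_i$ lies in the $a$-th cube, then $b_i$ is within $C\sqrt N\sigma\|H^{-1}\|\le1/(2N)$ of the $a$-th unit vector. So any choice of one sample point in each cube satisfies:

$$\sum_{i\ \mathrm{chosen}}(t'b_i)^2\ge\|t\|^2/4\qquad\text{for all }t\in R^N. \tag{22}$$

Also, (21) implies that $B:=\sum_{i\notin I}\xi_ib_i$ has norm at most $r:=m^{1/2-3\theta/4}$.

*Step 4: Probability of (21).* The function $2(1-\cos\xi)/\xi^2$ is nonnegative, is at least $1/2$ on $[-1,1]$, and is the Fourier transform of $(1-|t|)_+$. Taking its product over the coordinates of $B/r$ gives, conditionally:

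$$\mathbb P(\|B\|\le r)\le(2r)^N\int_{[-1/r,1/r]^N}|\mathbb E\exp(\mathrm it'B)|\,dt.$$

Use $J$ disjoint choices of one point of $X$ in each cube, all outside $I$. For these points $|t'b_i|\le1$ on the domain of integration, so $|\mathbb E\exp(\mathrm i\xi_it'b_i)|\le\exp(-c(t'b_i)^2)$. By independence and (22), the integrand is at most $\exp(-cJ\|t\|^2)$. Hence (21) has conditional probability at most:

$$(Cr/\sqrt J)^N\le m^{-\theta N/5}.$$

For $k:=\lfloor\theta N/20\rfloor$, the sum of this bound over all pairs $(S,T)$ tends to zero. Since $N\ge cd^n$, the proposition follows. □

## 6. Conclusion and Outlook

For Matérn kernels of integer order, under the local hypotheses of Sections 3 and 4, no exact algorithm for the 1-norm SVM or for 1-norm approximation can reduce the number of kernel functions by more than a constant factor. This holds throughout a range of error weights that includes every fixed weight. For the Gaussian kernel, exact solutions can be nearly as dense on separable data, even though very accurate sparse solutions exist. These asymptotic results do not contradict the experiments of (Mangasarian, 2006), which use small samples and reduced kernels. They limit how far the kernel suppression seen there can extend to exact solutions of the full problem.

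Our proof of the linear bound needs $\mathcal L$ to be a differential operator. It therefore does not cover noninteger $s$, which includes the Laplace kernel in even dimensions. We have not computed the limiting fraction of kernel functions, and we do not prove that the bounds of Section 5 are tight.
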